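# The complexity of non-log-concave variational inference in Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Balasubramanian et al. (2022), a sampler succeeds if it returns one point whose law has small relative Fisher information (FI). We ask how many queries are needed to return the law itself, as in variational inference. For $\beta$-log-smooth targets on $\mathbb R^d$, with no convexity or isoperimetry, we prove that $\mathsf{FI}\le\delta\beta d$ is achievable with $\mathrm{poly}(d)$ queries if and only if $\delta$ is bounded away from zero. The upper bound is a polynomial-time approximation scheme whose output is the image of a Gaussian under a polynomial of dimension-free degree. The lower bound applies to every variational family and every randomized algorithm. At high accuracy, we show that the complexity of reaching $\mathsf{FI}\le\varepsilon^2$ is $(\beta d/\varepsilon^2)^{\Theta(d)}$.

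**Keywords:** Fisher information, non-log-concave sampling, polynomial chaos, query lower bound, variational inference

## 1 Introduction

How many queries to a smooth potential $V$ does it take to write down an approximately stationary distribution for $\pi\propto\exp(-V)$? Balasubramanian et al. (2022) call a measure $q$ approximately stationary when $\mathsf{FI}(q\,\|\,\pi)=\mathbb E_q|\nabla\log(q/\pi)|^2$ is small. This quantity is the squared norm of the Wasserstein gradient of $\mathsf{KL}(\cdot\,\|\,\pi)$. They showed that averaged Langevin Monte Carlo (LMC) reaches $\mathsf{FI}\le\varepsilon^2$ in $O(\beta^2dK_0/\varepsilon^4)$ steps, where $K_0$ is the initial KL divergence. Chewi, Gerber, Lee, and Lu (2023) proved the first lower bounds. Chewi and Wibisono (2026) then obtained the nearly optimal accuracy dependence $\widetilde O(1/\varepsilon^2)$, and Chen et al. (2026) improved the dimension dependence.

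These results concern a single draw. The algorithm never learns the stationary measure, which depends on $V$ at many points that were not queried. An optimization algorithm, in contrast, returns its stationary point. The corresponding task over measures is variational inference (VI): return a distribution that can be used without further access to $V$.

One such guarantee for arbitrary smooth targets is contained in the equivalence theorem of Chewi, Gerber, Lee, and Lu (2023). They show that a Gaussian centered at an approximate stationary point of $V$ has $\mathsf{FI}\le10\beta d$. At this accuracy, optimization, sampling, and VI are the same problem. We study what happens below it.

**Our contributions.** Write the accuracy as $\varepsilon^2=\delta\beta d$, and suppose for this discussion that $K_0=d$. First, the constant $10$ can be replaced by any positive constant at polynomial cost.

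**Theorem 1 (approximation scheme, informal).** *For each fixed $\delta>0$, a $\mathrm{poly}(d)$-time algorithm outputs, for any $\beta$-log-smooth target, a measure $q$ with $\mathsf{FI}(q\,\|\,\pi)\le\delta\beta d$. The measure is the image of a Gaussian under a polynomial whose degree depends only on $\delta$.*

Second, no algorithm with polynomially many queries can do better than a constant.

**Theorem 2 (lower bound, informal).** *For small $\delta$, any algorithm that outputs such a measure needs $d^{\Omega(1/\delta^2)}$ queries if $\delta\ge d^{-0.49}$, and $\exp(\Omega(d))$ queries if $\delta\le d^{-1/2}$.*

Third, the lower bound is sharp at high accuracy.

**Theorem 3 (high accuracy, informal).** *For $\varepsilon^2\le c\beta d^{0.49}$, the query complexity is $(\beta d/\varepsilon^2)^{\Theta(d)}$. In each fixed dimension it is $\widetilde\Theta((\beta/\varepsilon^2)^d)$.*

Our bounds do not match in the intermediate range. The exponent of $d$ in Theorem 1 is $\exp(\widetilde O(1/\delta))$, against $\Omega(1/\delta^2)$ in Theorem 2.

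The results have the following consequences.

- **The scale $\beta d$ is the exact threshold for VI.** The accuracy at which sampling is equivalent to optimization is also, up to an arbitrary constant, the best accuracy at which a stationary measure can be found with polynomially many queries.
- **Stationary measures are much easier to sample than to find.** Averaged LMC needs only $O(1/\delta^2)$ queries. The gap persists under the two-sided warm start with which Chewi, Gerber, Lee, and Lu (2023) sample in logarithmically many queries.
- **Non-log-concavity at least squares the exponent.** For well-conditioned log-concave targets and small $\delta\ge d^{-0.99}$, we show that the complexity is $d^{\Theta(1/\delta)}$.

**Related work.** Minimizing $\mathsf{FI}(q\,\|\,\pi)$ over an expressive family is the aim of score-based VI (Yang et al., 2019; Cai et al., 2024, 2025), and Theorem 2 applies to all such methods. Complexity results for Gaussian VI (Diao et al., 2023; Park et al., 2026) measure optimality or stationarity within the Gaussian family, which does not make $\mathsf{FI}$ small.

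The closest lower bounds are statistical. Bizeul and Klartag (2025) determine the metric entropy of Lipschitz functions under Gaussian measure and learn them by low-degree approximation. The preprint arXiv:2612.27425 bounds the number of samples needed to learn a score, sharply up to constants in the exponent, using strongly log-concave hard instances. The log-concave case of our lower bound is a query analogue of these results. In our setting the algorithm makes exact, adaptive queries, and it chooses the measure under which its error is evaluated.

## 2 Notation and setting

**Notation.** The letters $c,C$ denote positive universal constants. We identify measures with their densities. A target $\pi\propto\exp(-V)$ is $\beta$-log-smooth if $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le\beta$. We set
$$\mathsf{FI}(q\,\|\,\pi)=4\int|\nabla\sqrt{q/\pi}|^2\,d\pi,\qquad J(q)=4\int|\nabla\sqrt q|^2,$$
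with value $\infty$ unless $\sqrt q\in H^1_{\rm loc}$. We call $q$ *$\delta$-stationary* if $\mathsf{FI}(q\,\|\,\pi)\le\delta\beta d$. We will use the standard inequality
$$\mu(A)\log\frac1{\nu(A)}\le\mathsf{KL}(\mu\,\|\,\nu)+\log2.\tag{1}$$

**Oracle model.** The oracles are those of Chewi, Gerber, Lee, and Lu (2023). Samples from some $\mu_0$ with $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$ are free, and a query at $x$ returns $(V(x),\nabla V(x))$. A *variational algorithm* outputs a probability measure $q$ as a function of its random seed, its initial samples, and the oracle's answers. There is no restriction on the form of $q$.

**Definition 4 (variational complexity).** Let $\mathscr V(d,K_0,\delta)$ be the least $N$ for which some variational algorithm makes at most $N$ queries and outputs a $\delta$-stationary measure with probability at least $2/3$, for every $\beta$-log-smooth target and every valid $\mu_0$. Define $\mathscr V_\kappa$ in the same way for targets that also satisfy $\nabla^2V\succeq(\beta/\kappa)I$.

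The dilation $x\mapsto\sqrt\beta\,x$ preserves $\mathsf{KL}$ and divides both the smoothness and $\mathsf{FI}$ by $\beta$. Hence these quantities do not depend on $\beta$.

## 3 Polynomial chaos and the upper bounds

In this section $\beta=1$, $\delta\in(0,1]$, and $\eta=\sqrt{\delta d}/10$. The initial divergence does not control $V(x_0)-\inf V$, so we first modify the potential slightly.

**Lemma 5 (localization).** *Draw $x_0\sim\mu_0$ and set $U(x)=V(x)+\eta\sqrt{\eta^2+|x-x_0|^2}$. Then $|\nabla U-\nabla V|\le\eta$ and $\nabla^2V\preceq\nabla^2U\preceq2I$. With probability at least $0.9$,*
$$U(x_0)-\inf U\le\Delta:=10K_0+Cd\log(2/\delta).$$

*Proof.* See Appendix A.1. ∎

Our algorithm runs LMC on $U$ with the Gaussian noise left as an indeterminate, and truncates the Hermite expansion of the drift at each step. This combines polynomial chaos expansions (Cameron and Martin, 1947; Ghanem and Spanos, 1991) with the low-degree learning algorithm of Linial et al. (1993).

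Fix a step size $h$, a horizon $T=mh$, a degree $k$, and a batch size $B$. Let $z=(z_0,\dots,z_m)\in\mathbb R^n$, where $n=(m+1)d$, and let $\mathrm{He}_a$ denote the orthonormal Hermite polynomials. An *epoch* started at $x$ begins with $P_0(z)=x+z_0$.

Given the polynomial $P_{jh}$ in the variables $(z_0,\dots,z_j)$, put $g_j=\nabla U\circ P_{jh}$. Evaluating $g_j$ at a point costs one query. Draw independent standard Gaussian points $\zeta^0,\dots,\zeta^B\in\mathbb R^{(j+1)d}$ and set
$$G_j=g_j(\zeta^0)+\sum_{|a|\le k}\Big[\frac1B\sum_{i=1}^B\big(g_j(\zeta^i)-g_j(\zeta^0)\big)\mathrm{He}_a(\zeta^i)\Big]\mathrm{He}_a,\tag{2}$$
$$P_{jh+s}=P_{jh}-sG_j+\sqrt{2s}\,z_{j+1},\qquad 0\le s\le h.\tag{3}$$
Every $P_t$ has degree at most $k$. Let $q_t$ be the image of $\mathcal N(0,I_n)$ under $P_t$.

The first epoch starts at $x_0$. Each later epoch starts at one sample from the preceding $q_T$. After $\lceil\Delta/d\rceil$ epochs, the algorithm outputs $q_t$ for a uniformly random epoch and a uniformly random $t\in[0,T]$.

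**Theorem 6 (approximation scheme).** *For suitable parameters with $k\le\exp(C\delta^{-1}\log(2/\delta))$, the output is $\delta$-stationary with probability at least $2/3$. The numbers of gradient queries and arithmetic operations are at most*
$$(1+K_0/d)\,(2d/\delta)^{Ck}.$$
*If $\nabla^2V\succeq\kappa^{-1}I$, the same holds with $k\le C\kappa/\delta$.*

*Proof.* See Appendix A.2. ∎

The degree needed grows exponentially with $T$, and the restarts keep $T$ independent of $d$ and $K_0$. A restart discards the entropy gained during the epoch, but this is only about $d\log T$. An epoch that stays far from stationarity lowers the free energy by about $\delta dT$, so it must lower the energy. This is a counterpart of the "improve or localize" argument of Jin et al. (2018).

For small $\delta$, it is better to reconstruct the potential on a large ball.

**Theorem 7 (high-accuracy upper bound).** *For all $d\ge1$ and $\delta\in(0,1]$,*
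$$\mathscr V(d,K_0,\delta)\le(1+K_0/d)\big(C\delta^{-1}\log^2(2/\delta)\big)^d.$$

*Proof.* See Appendix A.3. ∎

## 4 Random field construction and the lower bound

Define
$$\Psi(d,k)=\min(d,k)\,\log\Big(1+\max\Big(\frac dk,\frac kd\Big)\Big).$$
For integers $k\ge1$, this is comparable to $\log\binom{d+k}{d}$, the logarithm of the number of monomials of degree at most $k$. The function $\Psi$ is increasing in $k$, and $\Psi/k$ is decreasing in $k$. Moreover,
$$\inf_{d\ge1}\frac{\Psi(d,k)}{\log(2d)}\to\infty\qquad\text{as }k\to\infty.\tag{4}$$

**Theorem 8 (lower bound).** *For all $d\ge1$, $\delta\le c$, and $K_0\ge C\delta d$,*
$$\mathscr V(d,K_0,\delta)\ge\max\Big\{e^{c\Psi(d,\delta^{-2})},\ \Big(\frac{c}{\delta\sqrt d}\Big)^d\Big\},\qquad \mathscr V_4(d,K_0,\delta)\ge e^{c\Psi(d,\delta^{-1})}.$$
*These bounds hold even if each query returns all derivatives of $V$, and $\mu_0$ is a known Gaussian with $\sup|\log(\mu_0/\pi)|\le C\delta d$.*

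*Proof.* See Appendix B. ∎

The hard potential is a quadratic plus a stationary Gaussian field. Three obstacles have to be overcome.

First, the field has an unbounded Hessian. We repair it on a set so small that no stationary measure can put much mass there.

Second, one exact answer could reveal the whole repaired field. We quantize it so that each query has only $\exp(\mathrm{poly}(d))$ possible answers.

Third, the algorithm may place its output where it knows the field best. This is the main difficulty. We prove an uncertainty principle: a measure with small $J(q)$ cannot concentrate on the region where a few linear measurements predict the field.

Combining the bounds gives the threshold.

**Corollary 9 (threshold for polynomial complexity).** *Let $\delta_d\in(0,1]$ and $d\le K_d\le\mathrm{poly}(d)$. Then $\mathscr V(d,K_d,\delta_d)$ is bounded by a polynomial in $d$ if and only if $\inf_d\delta_d>0$.*

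*Proof.* Sufficiency is Theorem 6. If $\delta_d\to0$ along a subsequence, then Theorem 8 and (4) give $\log\mathscr V/\log(2d)\to\infty$ along it. ∎

**Corollary 10 (matching bounds).** *Let $\delta\le c$ and $C\delta d\le K_0\le d$.*

1. *If $\delta\le d^{-0.51}$, then $\log\mathscr V(d,K_0,\delta)\asymp d\log(1/\delta)$.*
2. *For fixed $d$, $\mathscr V(d,1,\delta)=\widetilde\Theta(\delta^{-d})$ as $\delta\to0$.*
3. *If $\delta\ge d^{-0.99}$, then $\log\mathscr V_4(d,K_0,\delta)\asymp\delta^{-1}\log d$.*

*Proof.* Parts 1 and 2 follow from Theorems 7 and 8, using $\delta^{-2}/d\ge\delta^{-0.03}$ in part 1. Part 3 follows from Theorems 6 and 8, using $\delta d\ge d^{0.01}$. ∎

## 5 Conclusion

For general smooth targets, a stationary measure can be found in polynomial time at any constant multiple of the Fisher information level $\beta d$, and at no smaller order. At high accuracy, we have determined the complexity up to a constant in the exponent.

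The main question left open is the dependence of the exponent on $\delta$ in high dimension. If $\Psi(d,\delta^{-2})$ is the right answer, the complexity becomes exponential at $\varepsilon^2\approx\beta\sqrt d$. Our upper bound loses through the sensitivity of Langevin trajectories to their noise, and we do not know whether this loss can be avoided. It is also open whether Theorem 6 holds for a family with efficiently computable densities.

## Appendix A. Proofs for the upper bounds

### A.1 Proof of the localization lemma

Let $w(y)=\eta\sqrt{\eta^2+|y|^2}$. Then $|\nabla w|\le\eta$ and $0\preceq\nabla^2w\preceq I$, which gives the deterministic claims. Also,
$$Z_w:=\int e^{-w}\le\int e^{-\eta|y|}\,dy=d!\,\mathrm{vol}(B_1)\,\eta^{-d}\le(C/\delta)^{d/2}.$$
Define
$$\Lambda(x)=\log\Big(\frac1{Z_w}\int e^{V(x)-V(y)-w(y-x)}\,dy\Big).$$
By Fubini's theorem, $\int e^\Lambda\,d\pi=1$, so $\pi(\Lambda>t)\le e^{-t}$. By (1), $\Lambda(x_0)\le10(K_0+1)$ with probability at least $0.9$.

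For any $y$, smoothness gives
$$\int e^{-U}\ge e^{-U(y)}\int e^{-\langle\nabla U(y),v\rangle-|v|^2}\,dv\ge e^{-U(y)}.$$
On the event above, it follows that
$$U(x_0)-U(y)\le\eta^2+V(x_0)+\log\int e^{-U}=\eta^2+\Lambda(x_0)+\log Z_w\le\Delta.\qquad∎$$

### A.2 Proof of the approximation scheme

Condition on an $x_0$ for which the conclusion of Lemma 5 holds, and let $\nu\propto e^{-U}$. We use two known facts about the $2$-smooth potential $U$. The first is Lemma 16 of Chewi et al. (2022): for every $q$,
$$\mathbb E_q|\nabla U|^2\le\mathsf{FI}(q\,\|\,\nu)+4d.\tag{5}$$
The second is the interpolation inequality of Vempala and Wibisono (2019), in the form for general drifts given by Balasubramanian et al. (2022). Let $(X,G)$ be square-integrable, let $Z$ be an independent standard Gaussian, and let $X_s=X-sG+\sqrt{2s}\,Z$ have law $p_s$. If $\mathsf{KL}(p_0\,\|\,\nu)<\infty$, then
$$\mathsf{KL}(p_h\,\|\,\nu)-\mathsf{KL}(p_0\,\|\,\nu)\le\int_0^h\Big(-\frac34\mathsf{FI}(p_s\,\|\,\nu)+\mathbb E|\nabla U(X_s)-G|^2\Big)ds.\tag{6}$$

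For the rest of this subsection, $\|\cdot\|$ is the $L^2$ norm in $z\sim\mathcal N(0,I_n)$, with the Frobenius norm for Jacobians $D$. The symbol $\mathbb E$ averages over the algorithm's own randomness. The projection $\Pi_k$ onto polynomials of degree at most $k$ satisfies
$$\|D\Pi_kY\|\le\|DY\|,\qquad\|Y-\Pi_kY\|^2\le\frac{\|DY\|^2}k,\qquad\|D\Pi_kY\|^2\le k\|Y\|^2.\tag{7}$$
These follow from the identity $\|DY\|^2=\sum_a|a|\,|\widehat Y_a|^2$ for Hermite coefficients.

Assume $h\le1/16$ and $T\ge2$. Set $A=e^{3T}$ in general, and $A=\kappa$ if $\nabla^2V\succeq\kappa^{-1}I$. Choose
$$k=\lceil A/h\rceil,\qquad B=8k^2\,9^k\binom{n+k}k.$$

**Lemma 11 (accuracy of the drift).** *For every starting point and every $j<m$, we have $\mathbb E\|G_j-g_j\|^2\le10hd$.*

*Proof.* Let $S_j=\|DP_{jh}\|^2$ and $e_j=G_j-\Pi_kg_j$. Conditionally on the past and on $\zeta^0$, the estimator (2) has mean $\Pi_kg_j$. Since $\nabla U$ is $2$-Lipschitz,
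$$\mathbb E\big[\|e_j\|^2\mid\text{past}\big]\le\frac4B\sum_{|a|\le k}\mathbb E_{\zeta^0,\zeta^1}\big[|P_{jh}(\zeta^1)-P_{jh}(\zeta^0)|^2\,\mathrm{He}_a(\zeta^1)^2\big].$$
Gaussian hypercontractivity gives $\|p\|_{L^4}^2\le3^k\|p\|_{L^2}^2$ for polynomials of degree at most $k$. Apply this coordinatewise after Cauchy–Schwarz, and then use the Gaussian Poincaré inequality. Each summand is at most $2\cdot9^kS_j$, so
$$\mathbb E\big[\|e_j\|^2\mid\text{past}\big]\le S_j/k^2.$$

Because $P_{jh}$ has degree at most $k$, the update (3) can be written as
$$P_{(j+1)h}=\Pi_k\big[(\mathrm{id}-h\nabla U)\circ P_{jh}\big]-he_j+\sqrt{2h}\,z_{j+1}.$$
Let $\lambda=\sup\|I-h\nabla^2U\|_{\rm op}$. The error $e_j$ is conditionally centered, and $z_{j+1}$ is a new variable. Hence (7) gives
$$\mathbb ES_{j+1}\le(\lambda^2+h^2/k)\,\mathbb ES_j+2hd,\qquad S_0=d.$$
In general $\lambda\le1+h$, so the factor is at most $1+3h$. In the strongly convex case $\lambda\le1-h/\kappa$ and $k\ge\kappa$, so it is at most $1-h/\kappa$. In both cases $\mathbb ES_j\le2Ad$.

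Finally, $\|Dg_j\|^2\le4S_j$, so (7) gives
$$\mathbb E\|G_j-g_j\|^2\le(4/k+1/k^2)\,\mathbb ES_j\le10hd.\qquad∎$$

**Lemma 12 (progress in one epoch).** *Consider an epoch started at $x$. Let $x^+\sim q_T$ and $\bar F=T^{-1}\int_0^T\mathbb E\,\mathsf{FI}(q_t\,\|\,\nu)\,dt$. Then*
$$\frac T4\bar F\le U(x)-\mathbb EU(x^+)+d\,(1+\log6T)+52hdT.$$

*Proof.* For $t\in(jh,(j+1)h]$, write
$$F_t=\mathsf{FI}(q_t\,\|\,\nu),\qquad r_j=\|G_j-g_j\|^2,\qquad u_t=\|\nabla U\circ P_t-G_j\|^2.$$
Smoothness and (5) give, respectively,
$$u_t\le8\big(h^2\|G_j\|^2+2hd\big)+2r_j,\qquad\|G_j\|^2\le2u_t+2F_t+8d.$$
Since $h\le1/16$, these imply
$$u_t\le F_t/15+22hd+3r_j,\qquad\|G_j\|^2\le3F_t+11d+6r_j.\tag{8}$$

For fixed values of the Monte Carlo points, $z_{j+1}$ is independent of $(P_{jh},G_j)$, so (6) applies to each step. Summing, taking expectations, and using Lemma 11 yields
$$\mathbb E\,\mathsf{KL}(q_T\,\|\,\nu)-\mathsf{KL}(q_0\,\|\,\nu)\le-\frac T2\bar F+52hdT.\tag{9}$$
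In particular, $\bar F$ is finite. The second bound in (8) gives
$$\mathbb E\|P_T-x\|^2\le2(1+2T)d+2Th\sum_j\mathbb E\|G_j\|^2\le36T^2(d+\bar F).$$

Let $\mathrm{Ent}(q)=-\int q\log q$. Gaussians maximize entropy for a given second moment, and $q_0=\mathcal N(x,I_d)$. By Jensen's inequality,
$$\mathbb E\,\mathrm{Ent}(q_T)-\mathrm{Ent}(q_0)\le\frac d2\log\Big(36T^2\Big(1+\frac{\bar F}d\Big)\Big)\le d\log6T+\frac{\bar F}2.$$
Now substitute $\mathsf{KL}(q\,\|\,\nu)=\int U\,dq-\mathrm{Ent}(q)+\text{const}$ into (9). The claim follows from $\int U\,dq_0\le U(x)+d$ and $T\ge2$. ∎

*Proof of Theorem 6.* Average Lemma 12 over the $\lceil\Delta/d\rceil$ epochs. The values of $U$ telescope, so the output $q$ satisfies
$$\mathbb E\,\mathsf{FI}(q\,\|\,\nu)\le\frac{4d}T(2+\log6T)+208hd.$$
Take $h=\delta/20000$. For a suitable $T\asymp\delta^{-1}\log(2/\delta)$, the right side is at most $\delta d/40$. By Markov's inequality, with probability at least $0.9$,
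$$\sqrt{\mathsf{FI}(q\,\|\,\pi)}\le\sqrt{\mathsf{FI}(q\,\|\,\nu)}+\eta\le\sqrt{\delta d}/2+\eta\le\sqrt{\delta d}.$$
Including Lemma 5, the success probability is at least $0.81$.

The degree $k$ satisfies the stated bounds. There are $\lceil\Delta/d\rceil\,m\,(B+1)$ queries, where $\binom{n+k}k\le(n+1)^k$ and $n\le Cd\delta^{-3}$. Each query is accompanied by $(2d/\delta)^{Ck}$ arithmetic operations on Hermite coefficients. This gives the stated complexity. ∎

### A.3 Proof of the high-accuracy upper bound

Use the potential $U$ of Lemma 5, and let $R=C'd\log(2/\delta)/\eta$ for a large constant $C'$. The first center is $x_0$.

At a center $x$, query an $\eta$-net of the closed ball $\mathcal B=B(x,R)$ that contains $x$. This takes at most $(3R/\eta)^d$ queries. Choose any $2$-smooth $\widehat U$ that agrees with the observed values and gradients; one exists because $U$ does. On $\mathcal B$,
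$$|\nabla\widehat U-\nabla U|\le4\eta,\qquad|\widehat U-U|\le2\eta^2\le d.$$

If $\min_{\mathcal B}\widehat U\le U(x)-2d$, move the center to a minimizer. This lowers $U$ by at least $d$. On the event of Lemma 5 there are at most $\Delta/d$ moves, and we abort if there are more. The query bound follows.

Otherwise, output
$$q=Z^{-1}\phi^2e^{-\widehat U},\qquad\phi(y)=\big(e^{-\eta|y-x|}-e^{-\eta R}\big)_+.$$
Almost everywhere in $\mathcal B$, we have $|\nabla\phi|=\eta(\phi+e^{-\eta R})$ and $|\nabla\widehat U-\nabla V|\le5\eta$. The triangle inequality in $L^2(q)$ gives
$$\sqrt{\mathsf{FI}(q\,\|\,\pi)}\le7\eta+2\eta e^{-\eta R}\Big(\frac1Z\int_{\mathcal B}e^{-\widehat U}\Big)^{1/2}.$$
The integral is at most $\mathrm{vol}(B_R)\,e^{-U(x)+2d}$. On $B(x,\eta)$, we have $\phi\ge e^{-\eta^2}/2$, and the average of $\widehat U$ is at most $U(x)+\eta^2$. Jensen's inequality therefore gives $Z\ge\frac14\mathrm{vol}(B_\eta)\,e^{-U(x)-3\eta^2}$.

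The ratio in parentheses is thus at most $4(R/\eta)^de^{3d}$, which is at most $e^{2\eta R}$ when $C'$ is large. Hence $\sqrt{\mathsf{FI}(q\,\|\,\pi)}\le9\eta\le\sqrt{\delta d}$. ∎

## Appendix B. Proofs for the lower bound

### B.1 Proof of Theorem 8

Let $W$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|y-y'|^2/2}$. Set $\tau=1/60$. The proof rests on two lemmas.

**Lemma 13 (lower bound construction).** *There is a universal $C_0\ge1$ with the following property. Put $L=C_0\sqrt d$. From $W$ one can construct a $C^\infty$ function $f$ and a closed set $\mathcal G\subseteq\mathbb R^d$ such that:*

- ***(P.1)** (regularity) $|f|\le2L$, $|\nabla f|\le5L$, and $\|\nabla^2f\|_{\rm op}\le4L$ everywhere.*
- ***(P.2)** (agreement with the field) $|\nabla f-\nabla W|\le\tau$ on $\mathcal G$, and $\mathbb P(y\notin\mathcal G)\le e^{-120d}/10$ for every $y$.*
- ***(P.3)** (few possible answers) For every $y$, the germ of $f$ at $y$ belongs to a deterministic set of size at most $\exp(Cd^3\log2d)$.*

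**Lemma 14 (small-ball estimate).** *There is a universal $k_0$ such that the following holds for all real $k\ge k_0$. Put*
$$M=\max\big\{e^{c\Psi(d,k)},\ (ck/d)^{d/2}\big\}.\tag{10}$$
*For every deterministic $q$ with $J(q)\le d^2/k$, every deterministic measurable $s:\mathbb R^d\to\mathbb R$, and every $i$,*
$$\mathbb P\Big(\int\min(|\partial_iW-s|,1)\,dq\le3\tau\Big)\le e^{-M/800}.$$

*Proof of Theorem 8.* By rescaling, we may choose $\beta$ freely. Take
$$\beta=\delta(16L/\tau)^2=C_1\delta d,\qquad C_1=(16C_0/\tau)^2.$$
For $\alpha\in[C_1\delta,1/2]$, define
$$V(y)=\beta\Big(\frac\alpha2|y|^2+\frac{f(y)}{16L}\Big),\qquad\mu_0=\gamma:=\mathcal N\big(0,(\alpha\beta)^{-1}I\big).$$
By (P.1), the eigenvalues of $\nabla^2V$ lie in $[\beta(\alpha-\frac14),\beta(\alpha+\frac14)]$, and $|\log(\gamma/\pi)|\le\beta/4$. The target and initialization are therefore valid. When $\alpha=1/2$, they are also valid for $\mathscr V_4$.

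For a measure $q$, put $s_q=-(16L/\beta)\nabla\log(q/\gamma)$. This vector field does not depend on $W$. By the choice of $\beta$, the measure $q$ is $\delta$-stationary exactly when
$$\int|\nabla f-s_q|^2\,dq\le\tau^2d.\tag{11}$$

Suppose that (11) holds. Then $\|s_q\|_{L^2(q)}\le6L$, so $\mathsf{FI}(q\,\|\,\gamma)\le\beta^2$. Since $\beta\le\alpha d$, the Gaussian log-Sobolev inequality gives
$$\mathsf{KL}(q\,\|\,\gamma)\le\frac\beta{2\alpha}\le\frac d2.\tag{12}$$
In particular, $q$ has a finite second moment. Expanding the square and integrating by parts gives
$$J(q)\le\mathsf{FI}(q\,\|\,\gamma)+2\alpha\beta d\le3\alpha\beta d=\frac{d^2}k,\qquad k:=\frac1{3C_1\alpha\delta}.\tag{13}$$
For small $\delta$ we have $k\ge k_0$.

Let $\mathcal E$ be the event that $\gamma(\mathcal G^c)\le e^{-120d}$. By (P.2) and Markov's inequality, $\mathbb P(\mathcal E)\ge0.9$. On $\mathcal E$, inequalities (1) and (12) show that every $\delta$-stationary $q$ has $q(\mathcal G^c)\le\tau$.

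By (11), some coordinate $i$ satisfies $\int|\partial_if-s_{q,i}|\,dq\le\tau$. On $\mathcal E$, property (P.2) then gives
$$\int\min(|\partial_iW-s_{q,i}|,1)\,dq\le3\tau.$$
Lemma 14 and a union bound over $i$ show that, for every fixed $q$,
$$\mathbb P(\mathcal E\text{ holds and }q\text{ is }\delta\text{-stationary})\le d\,e^{-M/800}.\tag{14}$$
If $q$ violates (13), this probability is zero.

Now consider an algorithm with $N$ queries. Condition on its seed and initial samples, which are independent of $W$. By (P.3), it becomes a decision tree with at most $\exp(CNd^3\log2d)$ leaves, even if all derivatives are revealed. Each leaf specifies a deterministic measure. Summing (14) over the leaves gives
$$\frac23\le\frac1{10}+d\exp\Big(CNd^3\log2d-\frac M{800}\Big),$$
and hence
$$N\ge\frac{M/800-\log2d}{Cd^3\log2d}.$$
By (4), for small $\delta$ the factors depending on $d$ are absorbed by decreasing $c$ in (10).

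Taking $\alpha=C_1\delta$ gives $k\asymp\delta^{-2}$, and taking $\alpha=1/2$ gives $k\asymp\delta^{-1}$. Changing $k$ by a constant factor changes $\Psi$ by at most that factor, so both bounds follow. ∎

Inequality (14) also limits expressiveness. A finite family containing a $\delta$-stationary measure for each of these targets has at least $0.9\,e^{M/800}/d$ members. Its members therefore need $\Omega(M)$ bits to specify, however they are found.

### B.2 Proof of the construction lemma

**The good set.** Let $\mathcal G$ consist of the points $y$ at which
$$\max\Big\{4|W(y)|,\ 4|\nabla W(y)|,\ \sup_{B(y,1)}\|\nabla^2W\|_{\rm op}\Big\}\le L.$$
For unit vectors $v_1,\dots,v_r$ and $\xi\sim\mathcal N(0,I_d)$, the spectral representation of $W$ gives
$$\mathbb E(\partial_{v_1}\cdots\partial_{v_r}W)^2=\mathbb E\prod_{j=1}^r\langle v_j,\xi\rangle^2\le(2r-1)!!.$$
Thus the process $\langle v,\nabla^2W(x)v\rangle$, indexed by $x\in B(y,1)$ and $|v|=1$, has bounded variance and canonical metric at most $C(|x-x'|+|v-v'|)$. Dudley's bound shows that the displayed maximum has expectation at most $C\sqrt d$. The Borell–TIS inequality then gives the probability bound in (P.2) when $C_0$ is large.

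**Repairing the field.** We use a double envelope of the type introduced by Lasry and Lions (1986); see also Azagra et al. (2018). Let $\overline W$ be $W$ clipped to $[-L,L]$, and let $T_y$ be the first-order Taylor polynomial of $W$ at $y$. For $y\in\mathcal G$ and all $x$,
$$|\overline W(x)-T_y(x)|\le\frac{3L}2|x-y|^2.\tag{15}$$
Indeed, on $B(y,1)$ no clipping occurs and Taylor's theorem applies. Outside that ball, the left side is at most $5L/4+L|x-y|/4$.

Let $u$ be the infimum of all quadratics with Hessian $3LI$ that lie above $\overline W$. Let $F$ be the supremum of all quadratics with Hessian $-3LI$ that lie below $u$. Then $-L\le F\le u\le L$. For $y\in\mathcal G$, (15) places $F$ between the two functions $T_y\pm\frac{3L}2|\cdot-y|^2$, so $\nabla F(y)=\nabla W(y)$.

The function $v=u+\frac{3L}2|\cdot|^2$ is an infimum of quadratics with Hessian $6LI$. Its Legendre transform is therefore $(6L)^{-1}$-strongly convex. Consequently, $v^{**}=F+\frac{3L}2|\cdot|^2$ is convex and $6L$-smooth, which means that $F$ is $3L$-smooth. One gradient step, together with $|F|\le L$, shows that $|\nabla F|^2\le12L^2$.

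**Quantization.** Let $F_\sigma=F*\mathcal N(0,\sigma^2I)$, where $\sigma=c/d$ is small enough that $|\nabla F_\sigma-\nabla F|\le3L\sigma\sqrt d\le\tau/2$. The bounds on $F$ and its first two derivatives are preserved, and the third derivatives of $F_\sigma$ are bounded by $3L/\sigma$.

For a mesh size $\ell\le1$, consider the $d+1$ grids of open cubes with vertex sets
$$\ell\Big(\mathbb Z^d+\frac j{d+1}(1,\dots,1)\Big),\qquad j=0,\dots,d.$$
Each coordinate of a point is at distance less than $\ell/(2d+2)$ from the walls of at most one grid. So every point lies at least that deep inside some cube.

For each cube $Q$, take a product $\psi_Q$ of smooth cutoffs with values in $[0,1]$, compactly supported in $Q$ and equal to $1$ at that depth. Then $1\le\sum_Q\psi_Q\le d+1$. The functions $\varphi_Q=\psi_Q/\sum_{Q'}\psi_{Q'}$ form a locally finite partition of unity, with $|\nabla^r\varphi_Q|\le(2d)^C\ell^{-r}$ for $r\le2$.

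Let $p_Q$ be the second-order Taylor polynomial of $F_\sigma$ at the center of $Q$, with its coefficients rounded to multiples of $\ell^3$. On $Q$,
$$|\nabla^r(p_Q-F_\sigma)|\le(2d)^C\ell^{3-r},\qquad r\le2.$$
Set $f=\sum_Q\varphi_Qp_Q$. By the product rule, $f-F_\sigma$ and its first two derivatives are bounded by $(2d)^C\ell$. Choosing $\ell=(2d)^{-C'}$ makes this at most $\tau/2$, which proves (P.1) and (P.2).

Near any point $y$, the function $f$ is determined by the at most $d+1$ polynomials $p_Q$ with $y\in Q$. Each has $O(d^2)$ coefficients, and each coefficient takes at most $(2d)^C$ values. This proves (P.3). ∎

### B.3 An uncertainty principle

Fix $i$ and write $g=\partial_iW$. This field has unit variance and covariance $K(y-y')$, where
$$K(y)=(1-y_i^2)\,e^{-|y|^2/2}.$$
We regard each $g(y)$ as a unit vector in the Hilbert space $\mathcal H$ of Gaussian variables spanned by the field.

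**Lemma 15 (uncertainty principle).** *Let $\Pi$ be an orthogonal projection of finite rank $r$ on $\mathcal H$, and let $A=\{y:\|\Pi g(y)\|_{\mathcal H}^2\ge1/2\}$. Suppose that $J(q)\le d^2/k$ and $q(A)>1/2$. Then:*

1. *$r\ge(ck/d)^{d/2}$.*
2. *If $16000\le k\le d$, then $r\ge\frac14(40d/k)^{k/2000}$.*

*Consequently, for $k\ge k_0$, we have $r\ge M$ with $M$ as in (10).*

*Proof of part 1.* For a unit vector $\xi\in\mathcal H$ and a test function $\varphi$, Young's inequality gives
$$\Big(\int\langle\xi,g(y)\rangle\,\varphi(y)\,dy\Big)^2\le\iint K(y-y')\varphi(y)\varphi(y')\,dy\,dy'\le\|K\|_{L^1}\|\varphi\|_{L^2}^2.$$
Since $\|K\|_{L^1}\le3^d$, we obtain $\int\langle\xi,g(y)\rangle^2dy\le3^d$. Summing over an orthonormal basis of the range of $\Pi$ gives $\mathrm{vol}(A)\le2r\,3^d$.

Split $\sqrt q$ into its Fourier components inside and outside the ball of radius $\Omega=2d/\sqrt k$. The outer part has $L^2$ norm at most $\sqrt{J(q)}/(2\Omega)\le1/4$. The inner part is pointwise at most $\mathrm{vol}(B_\Omega)^{1/2}$ in absolute value, by Cauchy–Schwarz. Hence
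$$\sqrt{1/2}<\sqrt{q(A)}\le\frac14+\sqrt{\mathrm{vol}(A)\,\mathrm{vol}(B_\Omega)}.$$
Since $\mathrm{vol}(B_\Omega)\le(Cd/k)^{d/2}$, part 1 follows.

*Proof of part 2.* We first find many points of $A$ in one discrete cube. Put $a^2=k/(10d)$. Write $Y\sim q$ uniquely as $Y=X+ab$, with $X\in(2a\mathbb Z+[0,a))^d$ and $b\in\{0,1\}^d$.

Let $H$ denote Shannon entropy. A Bernoulli variable with parameter $t$ has entropy deficit
$$\log2-H(\mathrm{Ber}(t))\le(2t-1)^2\le2\big(\sqrt t-\sqrt{1-t}\big)^2.$$
Apply this to $b_j$ given $X$ and the other bits. With $e_j$ the $j$th coordinate vector,
$$\log2-H(b_j\mid X,b_{-j})\le2\int\big(\sqrt{q(y+ae_j)}-\sqrt{q(y)}\big)^2dy\le2a^2\|\partial_j\sqrt q\|_{L^2}^2.$$
The chain rule now gives
$$H(b\mid X)\ge\sum_jH(b_j\mid X,b_{-j})\ge d\log2-\frac{a^2J(q)}2\ge d\log2-\frac d{20}.$$

Let $A_x=\{b:x+ab\in A\}$. If $|A_x|\le2^{d/2}$ for every $x$, then conditioning on whether $Y\in A$ would give $H(b\mid X)\le(1+3d/4)\log2$. This contradicts the preceding bound. So $|A_x|>2^{d/2}$ for some $x$.

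Since $\sum_{j\le d/10}\binom dj<2^{d/2}$, the Sauer–Shelah lemma shows that $A_x$ shatters more than $d/10$ coordinates. Choose a shattered set $S$ of size $n=\lfloor d/10\rfloor$ that does not contain $i$. For each $\sigma\in\{0,1\}^S$, choose $y^\sigma\in A$ with $y^\sigma_j=x_j+a\sigma_j$ for all $j\in S$.

The Gram matrix $\Gamma$ of the vectors $g(y^\sigma)$ is an entrywise product $\Gamma_1\circ\Gamma_2$, where
$$\Gamma_1=\begin{pmatrix}1&e^{-a^2/2}\\e^{-a^2/2}&1\end{pmatrix}^{\otimes n}$$
and $\Gamma_2$ contains the factors of $K$ from coordinates outside $S$. Each of these factors is a characteristic function. In particular, $(1-t^2)e^{-t^2/2}$ corresponds to the density proportional to $\xi^2e^{-\xi^2/2}$.

It follows that $\Gamma_2=\mathbb E[vv^*]$ for a random complex vector $v$ whose entries have modulus one. Thus
$$\Gamma=\mathbb E\big[\mathrm{diag}(v)\,\Gamma_1\,\mathrm{diag}(v)^*\big]$$
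is an average of unitary conjugates of $\Gamma_1$. The sum of the $r$ largest eigenvalues is convex, so it is no larger for $\Gamma$ than for $\Gamma_1$. This is a case of the majorization theorem of Bapat and Sunder (1985). By Ky Fan's principle,
$$\frac12\le2^{-n}\sum_\sigma\|\Pi g(y^\sigma)\|_{\mathcal H}^2\le\sum_{j\le r}\lambda_j(2^{-n}\Gamma_1).$$

The eigenvalues of $2^{-n}\Gamma_1$ are the point probabilities of $\mathrm{Ber}(p)^{\otimes n}$, where
$$p=\frac{1-e^{-a^2/2}}2\in\Big[\frac k{50d},\frac k{40d}\Big],\qquad np\ge\frac k{1000}\ge16.$$
By Chebyshev's inequality, the strings with fewer than $np/2$ ones have total probability at most $1/4$. Every other string has probability at most $p^{np/2}\le(k/(40d))^{k/2000}$. Hence
$$\frac12\le\frac14+r\Big(\frac k{40d}\Big)^{k/2000},$$
which proves part 2.

*Proof of the consequence.* It remains to show that $\log r\ge c\Psi(d,k)$. For $k\le d$, use part 2. For $k\ge Cd$, use part 1. For $d<k<Cd$, a large enough $k_0$ forces $d\ge16000$, and we use part 2 with $d$ in place of $k$. ∎

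### B.4 Proof of the small-ball estimate

The operator $\Sigma=\int g(y)\otimes g(y)\,q(dy)$ on $\mathcal H$ has trace one. Let $\Pi$ project onto its eigenvectors with eigenvalue greater than $1/M$. Its rank is less than $M$, so Lemma 15 gives $q(A)\le1/2$.

The fields $\Pi g$ and $(I-\Pi)g$ are independent. Expanding in the remaining eigenvectors gives
$$(I-\Pi)g(y)=\sum_j\xi_j\,\psi_j(y).$$
Here the $\xi_j$ are independent standard Gaussians, and the $\psi_j$ are orthogonal in $L^2(q)$ with squared norms at most $1/M$.

Condition on $\Pi g$. The quantity
$$\Phi=\int\min(|g-s|,1)\,dq$$
is then an $M^{-1/2}$-Lipschitz function of $(\xi_j)$. For $y\notin A$, the conditional variance of $g(y)$ exceeds $1/2$, so its conditional density is less than $0.6$. Therefore $|g(y)-s(y)|\ge1/2$ with conditional probability at least $0.4$.

Since $q(A^c)\ge1/2$, the conditional mean of $\Phi$ is at least $1/10$. Gaussian concentration gives $\mathbb P(\Phi\le1/20)\le e^{-M/800}$, which proves Lemma 14. ∎
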